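# Extrapolated simultaneous projections for linear equations with a fixed under-relaxation: acceleration in the plane and its robust failure in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On consistent linear equations, the extrapolated simultaneous projection algorithm with a fixed relaxation $s\in(0,1)$ has the same dynamics as under-relaxed steepest descent, whose fast, irregular convergence has been observed since the 1950s. We ask whether this improves the dependence on the condition number $\kappa$ for generic starting points. For two unknowns it does: from a uniformly random initial residual, with probability arbitrarily close to one, a given error reduction takes order $\sqrt\kappa$ iterations. Our main theorem shows that no such result holds in higher dimensions. For every $s\in(0,1)$ and every dimension at least three, there are open sets of systems and starting points, with arbitrarily large $\kappa$, on which the steps stay bounded independently of $\kappa$ and order $\kappa$ iterations are needed. This persists under small variations of the relaxation. For suitable large systems it occurs from a Gaussian initial error with probability exponentially close to one. The slow systems have three narrow clusters of eigenvalues, and our constants are not explicit.

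*Keywords:* multiple-sets split feasibility problem; extrapolation; relaxed steepest descent; Polyak step; homoclinic bifurcation

*MSC 2020:* 90C25, 65F10, 37N30

## 1. Introduction

Given closed convex sets $C_i\subset\mathbb R^N$, $Q_j\subset\mathbb R^M$ and a matrix $A$, the multiple-sets split feasibility problem [5] asks for a point $x$ with

$$x\in\bigcap_i C_i,\qquad Ax\in\bigcap_j Q_j. \tag{1.1}$$

The simultaneous projection methods of [5], [6] use a fixed step, limited by a Lipschitz constant. Following Pierra [17] and Combettes [7], Dang and Gao [8] lengthened the step by two extrapolated factors, one for each family of sets. They proved convergence and reported large gains in experiments.

Their relaxation satisfies $0<s<2\min\{\varrho,1\}/(1+\varrho)$, where $\varrho=\|A\|^2$. Thus $s<1$: the extrapolated step is always *under-relaxed* by a fixed factor. Take $A=I$ and $Q_j=\mathbb R^N$, and let the $C_i$ be hyperplanes, described by their distance functions. Then every $s\in(0,1)$ is allowed, and the algorithm of [8], with weights $\alpha_i>0$, becomes

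$$x^{k+1}=x^k+s\lambda_k\sum_i\alpha_i(P_{C_i}x^k-x^k),\qquad
\lambda_k=\frac{\sum_i\alpha_i\|P_{C_i}x^k-x^k\|^2}{\|\sum_i\alpha_i(P_{C_i}x^k-x^k)\|^2}. \tag{1.2}$$

After a change of variables this is steepest descent on a quadratic, with the exact step multiplied by $s$. For $s=1/2$ it is the gradient method with Polyak's step.

Let $\kappa$ be the condition number of that quadratic. A fixed step needs order $\kappa$ iterations per digit, and for $s=1$ Akaike's analysis [2] shows that the iteration settles into a slow zigzag. For $s<1$ there are still slow zigzags, but they are unstable, and experiments beginning with Stein [20] show much faster convergence. The effect and the accompanying chaos have been studied in [9], [11], [18], [19]. This suggests the following question.

*Does a fixed under-relaxation improve the order in $\kappa$, once exceptional starting points are discarded?*

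To our knowledge, neither answer had been established. The order $\sqrt\kappa$ is attained by other rules, such as random steps drawn from a law that depends on the spectral bounds [3], [13]. Almost-everywhere results have recently been obtained for cyclic steepest descent [10], which reuses old steps. The lower bounds of [12], [14] concern predetermined steps and general smooth convex functions. Finally, a stable cycle at one value of $\kappa$ says nothing about the order in $\kappa$.

We show that the answer depends on the dimension, for every $s\in(0,1)$.

* For $N\ge3$ it is negative (Theorem 3.1). On open sets of problems and starting points, extrapolation gains at most a factor independent of $\kappa$. For suitable large systems, a Gaussian start is slow with overwhelming probability (Corollary 3.1).
* For $N=2$ it is positive. With a uniformly random initial residual, a fixed error reduction takes order $\sqrt\kappa$ iterations, in probability (Theorem 4.1).

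The negative result comes from a trapping region for the limiting iteration at $\kappa=\infty$. Its construction adapts the creation of sinks near homoclinic tangencies, and the associated quadratic rescaling [15], [16]. In our case the homoclinic orbit passes through a point where the step is infinite, so we give a direct proof. An earlier example of a numerical method shown by dynamical arguments to fail on an open set is [4].

Section 2 collects the reductions and auxiliary lemmas. Section 3 proves slow convergence, Section 4 treats the plane, and Section 5 discusses the scope of the results.

## 2. Preliminaries

Let the hyperplanes $C_i$ have unit normals $g_i$ and a unique common point $x^*$. Put
$$G_0=\sum_i\alpha_ig_ig_i^{\mathrm T},\qquad G=G_0/\|G_0\|.$$
The extreme eigenvalues of $G$ are $1/\kappa$ and $1$. Every positive definite $G$ of norm one arises in this way, even with equal weights, because a positive definite matrix of trace $N$ is a sum of $N$ rank-one orthogonal projectors.

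**Algorithm 2.1.** Choose $x^0\ne x^*$ and relaxations $s_k\in(0,2)$. Given $x^k\ne x^*$, compute $x^{k+1}$ from (1.2) with $s_k$ in place of $s$.

Define the error $e^k=x^k-x^*$, the residual $y^k=G^{1/2}e^k$ and the normalized step $\gamma_k=s_k\lambda_k\|G_0\|$. Then

$$y^{k+1}=(I-\gamma_kG)y^k,\qquad \gamma_k=s_k\frac{\|y^k\|^2}{\langle y^k,Gy^k\rangle}, \tag{2.1}$$

and $e^{k+1}=(I-\gamma_kG)e^k$. The classical fixed step corresponds to $\gamma_k=1$. Since $\langle y^{k+1},y^k\rangle=(1-s_k)\|y^k\|^2$, the algorithm does not terminate when all $s_k\neq1$. Also,

$$\|e^{k+1}\|^2=\|e^k\|^2-s_k(2-s_k)\frac{\|y^k\|^4}{\langle y^k,Gy^k\rangle}
\le\Big(1-\frac{s_k(2-s_k)}\kappa\Big)\|e^k\|^2. \tag{2.2}$$

**Definition 2.1.** For $s\in(0,2)\setminus\{1\}$ and $\mu\in(0,1)$, let $F$ be the map (2.1) for $G=\operatorname{diag}(0,\mu,1)$, acting on directions:

$$F(c:a:b)=\big(c:(1-\gamma\mu)a:(1-\gamma)b\big),\qquad \gamma=s\,\frac{c^2+a^2+b^2}{\mu a^2+b^2}.$$

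This map is real analytic away from $O=(1:0:0)$ and commutes with sign changes of the coordinates. It therefore also acts on the triangle $\Delta$ of weights
$$p=(p_0,p_1,p_2)=(c^2,a^2,b^2)/(c^2+a^2+b^2).$$
Below, an *iterate* of $F$ may be followed by a sign change.

**Definition 2.2.** A *trap* is a nonempty relatively open set $\Omega\subset\Delta$, with $p_0>0$ on $\overline\Omega$, such that for some $m\geq1$ the map $F^m$ is defined on $\overline\Omega$ and $F^m(\overline\Omega)\subset\Omega$.

We use two charts. The first is $(a,b)$, with $c=1$. The second is $z=b/\sqrt{c^2+a^2}$, $u=c^2/(c^2+a^2)$, in which $F$ reads

$$z'=\frac{(1-\gamma)z}{\sqrt D},\quad u'=\frac uD,\quad
\gamma=\frac{s(1+z^2)}{\mu(1-u)+z^2},\quad D=u+(1-u)(1-\gamma\mu)^2. \tag{2.3}$$

On the invariant line $a=0$ we have $z=b$, and $F$ reduces to
$$B(z)=(1-s)z-s/z.$$
This is a generalized Boole transformation when $s<1$; see [1]. As $\mu\to0$, the map (2.3) tends to $(B(z),u)$, uniformly for $u\in[0,1]$ and $z$ in compact subsets of $\mathbb R\setminus\{0\}$.

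**Lemma 2.1.** *Let $s\in(0,1)$. The iterated $B$-preimages of any point are dense. The map $|B|$ takes $(0,\sqrt{s/(1-s)})$ decreasingly onto $(0,\infty)$, and every orbit of the inverse of this branch converges to $z_*=\sqrt{s/(2-s)}$.*

*Proof.* In the coordinate $\arctan z$, the map $B$ is a covering of the circle with derivative

$$\frac{(1-s)z^2+s}{(1-s)^2z^2+s^2}\ge\frac1{\max\{s,1-s\}}>1. \tag{2.4}$$

Thus every interval eventually covers the circle, and inverse branches are contractions. Finally, $B(z_*)=-z_*$. ∎

At the point $S=(0,z_*)$ of the first chart we have $\gamma=2$. Up to a sign change, $S$ is fixed, with multipliers $1-2\mu$ and $2s-3$. For $s<1$ and $\mu<1/2$ it is a saddle of $F^2$, with unstable curve $a=0$.

We use the standard fact that the local stable and unstable curves of an analytic saddle are analytic, depend analytically on parameters, and vary continuously with the map. Thus near $S$ there is a coordinate $\zeta$, equal to $b$ minus a function of $a$ and $\mu$, for which the local stable curve is $\zeta=0$. The next statement is a form of the inclination lemma that allows tangencies of finite order.

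**Lemma 2.2.** *Let $s<1$, $\mu<1/2$, and let $r>0$ be sufficiently small. Suppose an analytic arc starts at a point with $\zeta=0$ and $0<|a|<r$, and is not contained in $\zeta=0$. Let $I$ be a compact interval in $(0,r)$ or $(-r,0)$, on the side that the arc enters. Then, for large $j$, $F^{2j}$ maps a subarc diffeomorphically onto the graph of a nowhere vanishing function $a(\zeta)$, $\zeta\in I$, and these functions tend to zero in $C^1$. If the arc is transversal to $\zeta=0$ and depends analytically on $\mu$, this holds locally uniformly in $\mu$.*

*Proof.* The map $F^2$ multiplies $\zeta$ and $a$ by analytic factors, equal at $S$ to $(3-2s)^2$ and $(1-2\mu)^2$. In the coordinates $(\log|\zeta|,\log|a|)$ its Jacobian is therefore $\mathrm{Id}+O(|\zeta|+|a|)$. Along an orbit in the box $|\zeta|,|a|\le r$, one coordinate grows geometrically and the other decays geometrically. Hence the product of these Jacobians is $\mathrm{Id}+O(r)$.

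Near the start of the arc, $|d\log|a||\le\frac12|d\log|\zeta||\neq0$, because $\zeta$ has a zero of finite order. Consider the initial subarc that stays in the box for $j$ steps. Its image satisfies $d\zeta\ne0$ and $|da/d\zeta|\le|a/\zeta|$. For large $j$ this image reaches $|\zeta|=r$, and $a\to0$ on it. In the transversal case all the estimates are locally uniform in $\mu$. ∎

The use of Liouville's theorem in the next proof is in the spirit of Ushiki [21].

**Lemma 2.3.** *Let $L>1$, and let $P$ be a real polynomial of degree $q\in\{1,2\}$ with $P(0)=0$. For all real $\xi$, with at most two exceptions, the following holds. If $U$ is entire, real on $\mathbb R$, and*
$$U(LX)=\xi+P(X)-U(X)^2,$$
*then $U(X)^2/(1+X^q)$ is unbounded on $X>0$.*

*Proof.* Suppose it is bounded. Then $U(X)^2=P(X)+O(X^{q/2})$ as $X\to+\infty$. So the leading coefficient of $P$ is $w^2>0$ and, for one choice of the sign of $w$, we have $U(t^2)=wt^q+O(1)$ as $t\to+\infty$. For large real $t$, the function $U(t^2)$ is thus a fixed point of

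$$Y\longmapsto wt^q\Big(1+\frac{\xi+P(t^2)-w^2t^{2q}-Y(\sqrt L\,t)}{w^2t^{2q}}\Big)^{1/2}.$$

Choose $C$ large and then $R$ large. This operator preserves the condition $|Y-wt^q|\le C$ and has Lipschitz constant $O(R^{-q})$ in the supremum norm. That is true both for functions on the ray $t>R$ and for holomorphic functions on $|t|>R$. The two fixed points agree on the ray, so $U(t^2)=wt^q+O(1)$ on all of $|t|>R$.

By Liouville's theorem, $U(t^2)=wt^q+w_0$. For $q=1$ this is impossible, since the left side is even. For $q=2$, comparing coefficients gives $Lw=P'(0)-2ww_0$ and $\xi=w_0+w_0^2$. Each sign of $w$ allows one value of $\xi$. ∎

We also use the Poincaré–Miranda theorem: two continuous functions on a rectangle have a common zero if the first has opposite signs on one pair of opposite sides and the second has opposite signs on the other pair.

## 3. The extrapolated algorithm and its slow convergence

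Suppose the spectrum of $G$ lies in the union of three disjoint intervals

$$(0,\delta],\qquad[\mu-\delta,\mu+\delta],\qquad[1-\delta,1]. \tag{3.1}$$

Let $\Pi_0,\Pi_1,\Pi_2$ be the corresponding spectral projectors, and put $p(y)=(\|\Pi_iy\|^2/\|y\|^2)_{i=0,1,2}\in\Delta$. Let $\Pi_{\min}$ be the projector onto the eigenspace of $1/\kappa$.

**Theorem 3.1.** *For every $s\in(0,2)\setminus\{1\}$ there are $\mu\in(0,1)$, $K<\infty$, $\delta\in(0,1/(2K))$ and a nonempty relatively open set $\Omega\subset\Delta$, on which $p_0$ is bounded away from zero, with the following property. In any dimension, suppose that the spectrum of $G$ lies in (3.1), that $p(y^0)\in\Omega$, and that $|s_k-s|\le\delta$ for all $k$. Then Algorithm 2.1 satisfies, for all $k$,*

$$\gamma_k\le K,\qquad \|e^k\|\ge(1-K/\kappa)^k\,\|\Pi_{\min}e^0\|. \tag{3.2}$$

All the constants depend on $s$ alone. In each dimension $N\geq3$ the hypotheses hold on an open set of data containing problems of arbitrarily large condition number. The relaxations $s_k$ may be random or adaptive.

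The difficult case is $s<1$. The omitted case $s_k\equiv1$ is classical: the variance of the spectral distribution of $y^k$ is nondecreasing [2] and does not exceed its mean $1/\gamma_k$, so the steps are bounded by the reciprocal of the initial variance.

**Corollary 3.1.** *Let $s_k\equiv s\in(0,2)\setminus\{1\}$. There are $c>0$ and $K,\kappa_0,N_0$, depending only on $s$, such that for every $\kappa\ge\kappa_0$ the event*
$$\|e^k\|\ge c\,(1-K/\kappa)^k\|e^0\|\quad\text{for all }k$$
*has*

(a) *probability at least $c$ for some system in $\mathbb R^3$ of condition number $\kappa$, when $y^0$ is uniform on the unit sphere;*

(b) *probability at least $1-e^{-cN}$ for some system in $\mathbb R^N$ of condition number $\kappa$, when $N\ge N_0$ and $e^0$ is standard Gaussian.*

By (2.2), the order $\kappa$ in these bounds is exact.

We construct a trap in three stages. First we find a cycle on the line $u=0$ that attracts strongly within that line. Next we adjust $\mu$ so that its unstable curve runs into $O$. Finally, the very long steps taken near $O$ throw points back to the cycle, and a further adjustment of $\mu$ closes the loop. In Lemmas 3.1–3.3, $s\in(0,1)$ is fixed.

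**Lemma 3.1.** *There are arbitrarily small values $\mu=\mu_0>0$ for which an iterate $H$ of $F$, written in the chart $(z,u)$, and a closed disc $\mathbb D\subset\{\operatorname{Re}z>0\}$ with real centre have the following properties.*

(a) *$H$ is holomorphic near $\mathbb D\times\{0\}$, and*
$$H(z,u)=\big(h(z)+O(u),\ \ell(z)u+O(u^2)\big),$$
*where $h(\mathbb D)\subset\operatorname{int}\mathbb D$ and $|h'|<1<|\ell|$ on $\mathbb D$.*

(b) *At the fixed point $\bar z$ of $h$, the numbers $\theta=h'(\bar z)$ and $L=\ell(\bar z)>1$ satisfy $0<|\theta|L^2<1$.*

(c) *Put $\Theta(z)=\prod_{j\ge0}\big(\ell(h^j(z))/L\big)$ and $E(z)=(1+\mu z^2)^2\Theta(z)$. Then $E'$ has opposite signs at two real points $w_-<w_+$ of $\operatorname{int}\mathbb D$.*

(d) *Let $\Gamma$ be the local unstable curve of $(\bar z,0)$. An iterate of $F$ maps an arc of $\Gamma\cap\{u>0\}$ to an arc satisfying the hypothesis of Lemma 2.2.*

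*Proof.* **Step 1: a return map near $z=0$.** Put $\mu=\varepsilon^2$, $z=\varepsilon v$ and $f=1-u$. We work in a fixed small complex neighbourhood of $(v,u)=(v_c,0)$, where $v_c=\sqrt{1-s}$. There $\gamma\mu=s/(f+v^2)+O(\varepsilon^2)$, and (2.3) gives

$$-1/z'=\varepsilon\big(\Psi(v,u)+O(\varepsilon^2)\big),\qquad u'=u\big(D_0(v,u)^{-1}+O(\varepsilon^2)\big).$$

Here $D_0=u+f\,(1-s/(f+v^2))^2$, the function $\Psi$ is positive at real points, and

$$s^2\Psi^2=v^2+2(1-s)f+\frac{W(f)}{v^2},\qquad W(f)=(1-2s)f^2+s^2f .$$

Since $W(1)=(1-s)^2$, the function $\Psi(\cdot,0)$ has a nondegenerate minimum $\Psi_c$ at $v_c$. For small $u$, the minimum of $s^2\Psi^2$ over $v$ is $2\sqrt{W(f)}+2(1-s)f$. Its second derivative is $-s^4/(2W^{3/2})\ne0$. Consequently,

$$\min_v\Psi(v,u)-\Psi_c\ \text{ vanishes at }u=0\text{ to an order }q\in\{1,2\}. \tag{3.3}$$

After this long step, change the sign so that $z$ is large and positive. In the coordinate $1/z$, the map $B$ has a repelling fixed point at $0$ with multiplier $1/(1-s)$. Koenigs linearization shows that
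$$Z(t)=\lim_{n\to\infty}B^n\big((1-s)^{-n}/t\big)$$
is meromorphic. The backward orbit of $0$ along the positive increasing branch of $B$ tends to infinity, and $B'>0$. This gives $t_0>0$ with $Z(t_0)=0$ and $Z'(t_0)<0$.

Near $z=\infty$, one step of (2.3) differs from $(B(z),u)$ by relative errors $O(\mu)$ in $1/z$ and $u$. In the Koenigs coordinate, at most $n$ such steps accumulate a relative error $O(n\mu)$. The remaining steps of the descent to $z=0$ are bounded in number and contribute $O(\mu)$.

Now set $\varepsilon=(1-s)^nt/\Psi_c$, with $t$ near $t_0$. Let $H$ consist of the long step and the next $n$ steps. Its components are

$$\Phi(v,u)=Z\big(t\Psi(v,u)/\Psi_c\big)+O(n\varepsilon^2),\qquad u'=u\big(D_0^{-1}+O(n\varepsilon^2)\big), \tag{3.4}$$

where $\Phi$ is the new value of $z$. The errors are holomorphic in $(v,u)$, so their derivatives obey the same bounds on a smaller neighbourhood.

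**Step 2: rescaling.** Let $v_n(u)$ be the critical point of $\Phi(\cdot,u)$ near $v_c$, and let $M_n(u)$ be the critical value. With $V=v-v_n(u)$ we have
$$\Phi=M_n(u)-\chi_n(V,u)V^2,$$
where $\chi_n(0,0)$ tends to some $\chi>0$ as $n\to\infty$ and $t\to t_0$.

Fix a real number $\xi$. Since $M_n(0)=Z(t)+O(n\varepsilon^2)$, the intermediate value theorem gives $t=t_n\to t_0$ with
$$M_n(0)=\varepsilon v_n(0)+\varepsilon^2\xi/\chi .$$
In the coordinates $U=\chi V/\varepsilon$ and $X=u/\varepsilon^{2/q}$, the first component of $H$ is

$$U'=\xi-\frac{\chi_n}{\chi}U^2+\frac\chi{\varepsilon^2}\big(M_n(u)-M_n(0)\big)-\frac\chi\varepsilon\big(v_n(u')-v_n(0)\big). \tag{3.5}$$

By (3.3), the limit of $M_n$ vanishes at $0$ to order exactly $q$. When $q=2$ we also have $M_n'(0)=O(n\varepsilon^2)$. Hence $H$ converges, locally uniformly on $\mathbb C^2$, to

$$(U,X)\longmapsto\big(\xi+P(X)-U^2,\ L_\infty X\big),\qquad L_\infty=\Big(\frac{2-s}{2-2s}\Big)^2>1. \tag{3.6}$$

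Here $P$ is a real polynomial of degree $q$, independent of $\xi$, with $P(0)=0$.

Fix a sufficiently small real rectangle $\mathcal R=\{|V|\le r_1,\ 0\le u\le r_1\}$. For large $n$, (3.4) and (3.5) also give

$$U'\le-\tfrac12U^2+C(1+X^q),\qquad 0\le X'\le CX\qquad\text{on }\mathcal R, \tag{3.7}$$

with $C\ge1$ independent of $n$.

**Step 3: properties (a)–(c).** On $u=0$, the coordinate $U$ is an affine function of $z$. Let $\mathbb D$ be the disc $|U|\le0.45$. For sufficiently small $\xi\neq0$ and large $n$, (a) and (b) follow from (3.6).

For (c), differentiate the product defining $\Theta$. The resulting series converges uniformly because $h$ is a uniform contraction. As $n\to\infty$,

$$\frac{d}{dv}\log E\ \longrightarrow\ -\partial_v\log D_0(v_c,0)\sum_{j\ge0}\frac{dU_j}{dU},$$

where $U_0=U$ and $U_{j+1}=\xi-U_j^2$. The prefactor is nonzero. For $\xi=0$ the sum is $1-2U-4U^3-8U^7-\cdots$, which is positive at $U=0$ and negative at $U=2/5$. These signs persist for small $\xi$. We fix such a $\xi$, avoiding the exceptions of Lemma 2.3.

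**Step 4: the unstable curve leaves $\mathcal R$.** Parametrize it by $\Gamma(\tau)$, with $H(\Gamma(\tau))=\Gamma(L\tau)$ and $X(\Gamma(\tau))=\tau+O(\tau^2)$. Continue it by this equation, and let $\tau_1$ be the supremum of those $\tau$ for which $\Gamma([0,\tau])\subset\mathcal R$.

As $n\to\infty$, the curve converges on compact parameter intervals to the unstable curve $(U(X),X)$ of (3.6). The function $U$ satisfies the equation of Lemma 2.3, which also extends it to an entire function. Fix $C'\ge64C^2$. By that lemma there is $\tau_0>0$ such that, for large $n$, we have $\tau_0<\tau_1$ and the point $\Gamma(\tau_0)$ satisfies

$$U^2\ge C'(1+X^q). \tag{3.8}$$

By (3.7), a point of $\mathcal R$ satisfying (3.8) has $|U'|\ge U^2/4$, and its image again satisfies (3.8). Thus $|U|$ grows doubly exponentially along this orbit. Since $|U|\le\chi r_1/\varepsilon$ on $\mathcal R$, we get $\tau_1\le L^j\tau_0$ with $j=O(\log\log(1/\varepsilon))$.

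It follows that $u=O(C^j\varepsilon^{2/q})=o(1)$ on $\Gamma([0,\tau_1])$, so the curve exits through $|V|=r_1$. Along it, $\Phi$ passes from $o(1)$ to a value below $-\chi r_1^2/4$. Hence the $z$-coordinates of its image cover an interval independent of $n$.

**Step 5: property (d).** By Lemma 2.1, the interior of that interval contains a $B$-preimage of $z_*$. The orbit of this preimage avoids $0$ and $\infty$. Choose a small interval $I_*$ around $z_*$ that $-B$ expands across itself, and put $\Sigma=I_*\times(0,1)$. Since (2.3) tends to $(B(z),u)$, for large $n$ an iterate of $F$ maps an arc of $\Gamma$ to an arc crossing $\Sigma$ from side to side. Along the way $0<u<1$, because no factor $1-\gamma\mu$ vanishes.

Up to the sign change, $F$ sends the two sides of $\Sigma$ outside $\Sigma$, on opposite sides. So each crossing arc has a subarc whose image is again a crossing arc. By nested intersection, our arc contains points whose orbits stay in $\Sigma$ forever. Take the first such point. Its orbit avoids the sides of $\Sigma$.

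Along this orbit, $a^2=(1-u)/u$ decreases geometrically and never vanishes. Therefore $z_{j+1}=-B(z_j)+o(1)$, and expansion forces $z_j\to z_*$. The orbit thus enters the local stable curve of $S$. Nearby earlier points of the arc do not enter it at that time, since their orbits eventually leave $\Sigma$. This proves (d). ∎

Properties (a)–(c) persist for $\mu$ near $\mu_0$. The curve $\Gamma$ is an analytic graph $z=\psi(u,\mu)$, and from now on we parametrize it by $u$.

**Lemma 3.2.** *Take $\mu_0$ sufficiently small in Lemma 3.1, and let $\omega_0>0$. There are $\mu_*$ arbitrarily close to $\mu_0$ and an iterate $\mathcal T$ of $F$ with the following property. For $\mu$ near $\mu_*$, $\mathcal T$ maps an arc of $\Gamma\cap\{u>0\}$ diffeomorphically onto a graph $a=\varphi(b,\mu)$ over a neighbourhood of $b=0$. The arc and the graph depend analytically on $\mu$, and*
$$\varphi(0,\mu_*)=0,\qquad\varphi(0,\cdot)\not\equiv0,\qquad|\partial_b\varphi(0,\mu_*)|\le\omega_0 .$$

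*Proof.* We first obtain a transversal intersection with the stable curve of $S$. Take the positive solution of $B(z)=z_*$ and follow it backwards along the decreasing branch in Lemma 2.1. This gives an orbit that approaches $z_*$, in backward time, alternately from both sides. It is independent of $\mu$ and bounded away from $0$, so $\gamma\mu_0<1$ on it when $\mu_0$ is small.

Apply Lemma 2.2 to the arc in Lemma 3.1(d), over a small interval around a point of this orbit. Push the resulting graphs forward along the orbit. Since $B'\ne0$, we obtain $C^1$-small graphs over a neighbourhood of $z_*$, with $a\ne0$. They cross the stable curve transversally. Fix one such crossing. It persists for $\mu$ in an interval $J$ around $\mu_0$.

On the line $a=0$ the step is $\gamma(z)=s(1+z^{-2})$. By Lemma 2.1 there is an iterated preimage $z^\circ\ne0$ of $0$ such that $\mu^\circ=1/\gamma(z^\circ)$ lies in $\operatorname{int}J$, as close to $\mu_0$ as we wish. Extend its orbit backwards along the decreasing branch. This gives a finite $|B|$-orbit $z_0,\dots,z_l=0$ that starts close to $z_*$ and passes through $|z^\circ|$. Its points are distinct. Therefore
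$$\prod_{i<l}\big(1-\gamma(z_i)\mu\big)$$
has a simple zero at $\mu^\circ$.

Apply Lemma 2.2, now uniformly in $\mu$, over a small interval around $z_0$, and push the graphs forward $l$ steps. We obtain analytic graphs $a=\varphi_j(b,\mu)$ near $b=0$ that tend to zero in $C^1$ as functions of $b$. By the formula for $F$,
$$\varphi_j(0,\mu)=a_j(\mu)\prod_{i<l}\big(1-\gamma_{ij}(\mu)\mu\big),$$
where $a_j$ is continuous and nowhere zero, and $\gamma_{ij}\to\gamma(z_i)$ uniformly as $j\to\infty$. For large $j$ this function changes sign near $\mu^\circ$. Fix such a $j$, with slope at most $\omega_0$, and let $\mu_*$ be a zero. ∎

Let $u_*>0$ be the coordinate of the point of $\Gamma$ sent to $O$ when $\mu=\mu_*$. Composing $\mathcal T$ with a power of $H$, we can make $u_*$ as small as we wish without changing $\varphi$.

**Lemma 3.3.** *For some $\mu\in(0,1)$, the map $F$ has a trap.*

*Proof.* Choose $\omega_0$ so small that, for $|\omega|\le\omega_0$ and $\mu$ near $\mu_0$, the function
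$$\widetilde E(w)=s^{-2}E(w)(1-\omega\mu w)^{-2}$$
is holomorphic on $\mathbb D$ and its derivative has opposite signs at $w_\pm$. Apply Lemma 3.2, and put $\omega=\partial_b\varphi(0,\mu_*)$ and $d=d(\mu)=\varphi(0,\mu)$. By analyticity, $\mu_*$ is an isolated zero of $d$. Fix $\theta_1$ such that $|\theta|<\theta_1<L^{-2}$ on a closed neighbourhood of $\mu_*$, and put $\nu=z-\psi(u,\mu)$.

**Passage near the cycle.** Let $z\in\mathbb D$, let $u$ be complex, and write $(z_j,u_j)=H^j(z,u)$. If $|u|L^T$ is below a small constant, then as $T\to\infty$,

$$u_T=uL^T\Theta(z)\exp\{O(|u|L^T)+o(1)\},\qquad|\nu_T|\le C\theta_1^T. \tag{3.9}$$

Indeed, as long as $u_j$ is small, Lemma 3.1(a) shows that $z_j\in\mathbb D$, that $|u_j|$ grows geometrically, and that $|z_j-h^j(z)|\le C|u_j|$. Thus
$$u_{j+1}=u_j\,\ell(h^j(z))\,(1+O(|u_j|)).$$
Multiplying these relations gives $|u_j|\le C|u|L^j$ by induction, and then the first estimate. Invariance of $\Gamma$ gives $\nu_{j+1}=\nu_j(\theta+O(|\nu_j|+|u_j|))$. After a bounded number of steps this factor is at most $\theta_1$ in modulus, which proves the second estimate.

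**Passage near $O$.** Let $w$ range over a slightly smaller disc in $\operatorname{int}\mathbb D$ whose interior contains $[w_-,w_+]$. By Definition 2.1, for small $a\ne0$ the map $F$ sends $(a,b)=(a,\mu wa)$, up to signs, to

$$z=w+O(a^2),\qquad u=s^{-2}a^2(1+\mu w^2)^2\,(1+O(a^2)). \tag{3.10}$$

These expressions are holomorphic in $(a,w)$. The line $b=\mu wa$ meets the graph of $\varphi$ near $O$ at
$$a=d\,(1-\omega\mu w)^{-1}(1+o(1))\qquad(\mu\to\mu_*).$$
This point is the image under $\mathcal T$ of a point of $\Gamma$ whose coordinate $u^0(w,\mu)$ tends to $u_*$.

Consider the return map $\mathcal F=H^T\circ F\circ\mathcal T$. By (3.9) and (3.10), it sends that point of $\Gamma$ to a point with $u$-coordinate

$$u^1(w,\mu)=L^Td^2\,\widetilde E(w)\exp\{O(L^Td^2)+o(1)\}. \tag{3.11}$$

Here $T\to\infty$, $\mu\to\mu_*$, and $L^Td^2$ is small. The error is holomorphic in $w$, so its $w$-derivative obeys the same bound on $[w_-,w_+]$.

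**Choice of $\mu$.** Fix $C_0$ with $4/C_0<\widetilde E<C_0/4$ on $[w_-,w_+]$, and then take $u_*$ sufficiently small. The continuous function $L(\mu)^Td(\mu)^2$ vanishes at $\mu_*$ and tends to infinity with $T$ at each nearby $\mu\neq\mu_*$. Hence there are intervals $J_T$, shrinking to $\mu_*$, on which it stays between $u_*/C_0$ and $C_0u_*$ and takes these two values at the endpoints.

For large $T$, consider the rectangle $[w_-,w_+]\times J_T$. By (3.11), $u^1-u^0$ has opposite signs at the two ends of $J_T$, and $\partial_w\log u^1$ has opposite signs at $w_-$ and $w_+$. The Poincaré–Miranda theorem gives a common zero. Fix this $\mu$, and write $\bar u$ for the corresponding value of $u^0$.

Write $\mathcal F=(\mathcal F_u,\mathcal F_\nu)$ in the coordinates $(u,\nu)$. Along $\Gamma$, the quantity $w=b/(\mu a)$ is analytic in $u$ near $\bar u$. By the chain rule,

$$\mathcal F_u(\bar u,0)=\bar u,\qquad\partial_u\mathcal F_u(\bar u,0)=0. \tag{3.12}$$

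**The trap.** The iterate $\mathcal T$ does not depend on $T$ and has bounded derivatives near $(u_*,0)$. A complex displacement of size $c|d|$ from $(\bar u,0)$ therefore changes $w$ by $O(c)$, and changes $a$ by a factor $1+O(c)$. For a small $c$ independent of $T$, (3.9) and (3.10) still apply. So $\mathcal F$ is holomorphic and bounded on the bidisc of radius $c|d|$ about $(\bar u,0)$. On the bidisc of half that radius, (3.12) and Cauchy's estimates give

$$|\mathcal F_u-\bar u|\le C\Big(\frac{|u-\bar u|^2}{d^2}+\frac{|\nu|}{|d|}\Big),\qquad|\mathcal F_\nu|\le C\theta_1^T .$$

Consider the real box $|u-\bar u|\le|d|^{5/2}$, $|\nu|\le d^4$. On it the first bound is $O(|d|^3)$. The second is $o(d^4)$, since $d^2\asymp L^{-T}$ and $\theta_1L^2<1$. For large $T$, the box is mapped into its interior. On the box we have $z>0$ and $0<u<1$, so its interior defines an open subset of $\Delta$. This subset is a trap. ∎

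*Proof of Theorem 3.1.* For $s<1$, take $\mu$ and the trap $\Omega$ from Lemma 3.3. For $1<s<2$, take $\mu=1/2$. The multipliers of $S$ are then $0$ and $2s-3\in(-1,1)$, so a small neighbourhood of $S$ gives a trap.

Let $F^m(\overline\Omega)\subset\Omega$. Choose a compact neighbourhood $\mathcal K$ of $\bigcup_{j\le m}F^j(\overline\Omega)$ in $\Delta$ that does not contain $O$. Write $(\mu^{(0)},\mu^{(1)},\mu^{(2)})=(0,\mu,1)$.

Suppose $p=p(y^k)\in\mathcal K$. The Rayleigh quotient of $y^k$ differs by at most $\delta$ from $\mu p_1+p_2$, which is bounded away from zero on $\mathcal K$. Hence, for small $\delta$,

$$\gamma_k=\frac{s}{\mu p_1+p_2}+O(\delta)\le K,\qquad
\|\Pi_iy^{k+1}\|=\big(|1-\gamma_k\mu^{(i)}|+O(\delta)\big)\|\Pi_iy^k\|.$$

Also $\|y^{k+1}\|\ge|1-s_k|\,\|y^k\|$. It follows that
$$p(y^{k+1})=F(p(y^k))+O(\delta),$$
with constants depending only on $s$. By uniform continuity, if $\delta$ is small enough, every such sequence starting in $\Omega$ stays in $\mathcal K$ for $m$ steps and then lies in $\Omega$ again. By induction, $\gamma_k\le K$ for all $k$.

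Decrease $\delta$ so that $K\delta<1/2$. Since $p_0(y^0)>0$, we have $1/\kappa\le\delta$. Each step multiplies $\Pi_{\min}e^k$ by $1-\gamma_k/\kappa\ge1-K/\kappa>0$, which proves (3.2). ∎

*Proof of Corollary 3.1.* For (a), take $G=\operatorname{diag}(1/\kappa,\mu,1)$. The event $p(y^0)\in\Omega$ has a positive probability that does not depend on $\kappa$. Moreover, $\|\Pi_{\min}e^0\|^2\ge p_0(y^0)\|e^0\|^2$.

For (b), choose $p^*\in\Omega$ with positive entries. Choose positive $f_0,f_1,f_2$ with sum $1/2$ such that $(\delta f_0,\mu f_1,f_2)$ is proportional to $p^*$. Give the eigenvalues $\delta,\mu,1$ the multiplicities $\lfloor f_iN\rfloor$, and let all the other eigenvalues be $1/\kappa$. For large $N$ and $\kappa$, the tail bounds for $\chi^2$ variables show that $p(y^0)\in\Omega$ and $\|\Pi_{\min}e^0\|\ge\|e^0\|/2$ with probability at least $1-e^{-cN}$. ∎

## 4. Acceleration in the plane

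The next theorem shows that the dimension in Corollary 3.1(a) is the smallest possible when $s<1$.

**Theorem 4.1.** *Let $N=2$ and $s_k\equiv s\in(0,1)$, and let $y^0$ be uniform on the unit circle. For all $\beta,\eta\in(0,1)$ there are $C$ and $\kappa_0$, depending only on $s,\beta,\eta$, with the following property. If $\kappa\ge\kappa_0$, then with probability at least $1-\eta$ the first $k$ with $\|e^k\|\le\beta\|e^0\|$ satisfies*
$$\sqrt\kappa/C\le k\le C\sqrt\kappa .$$

*Proof.* Put $\mu=\varepsilon^2=1/\kappa$. Write $y=(a,b)$ in an eigenbasis for $\mu$ and $1$, and let $z=|b/a|$. By (2.3) with $u=0$, the iteration is $z\mapsto|R(z)|$, where

$$R(z)=z\,\frac{(1-s)z^2-s+\mu}{(1-s\mu)z^2+(1-s)\mu}.$$

Let $z_0=\sqrt{(s-\mu)/(1-s)}$, $J=(0,z_0)$ and $\mu'=(1-s)\mu/(1-s\mu)$. Then

$$\frac{zR'(z)}{R(z)}=1+\frac{2z^2}{z^2-z_0^2}-\frac{2z^2}{z^2+\mu'}. \tag{4.1}$$

This is at least $1$ for $z>z_0$, and at most $-1/2$ for $2\varepsilon\le z<z_0$.

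In the coordinate $\vartheta=\arctan z$, the derivative of $R$ is $R'(z)(1+z^2)/(1+R^2)$. This is a quotient of two even polynomials of degree six. Their coefficients differ by $O(\mu)$ from those of
$$z^2(1+z^2)\big((1-s)z^2+s\big)\quad\text{and}\quad z^2(1+z^2)\big((1-s)^2z^2+s^2\big).$$
By (2.4), there is a constant $C_1\geq2$ such that, for small $\mu$, the map is uniformly expanding in $\vartheta$ on $z\ge C_1\varepsilon$. On that region, the logarithm of its derivative has derivative $O(1+\mu/\vartheta^3)=O(1/\vartheta)$.

**The first return map.** Define $z_0<z_1<\cdots$ by $R(z_{j+1})=z_j$. The ratios $z_{j+1}/z_j$ lie between two constants greater than one. We can therefore choose $z_h\in[C_1\varepsilon,C_2\varepsilon]$ such that $|R(z_h)|$ is one of the $z_j$. We call $(0,z_h)$ the *target*.

Let $\mathcal S$ be the first return map to $J$. On $(z_h,z_0)$ it has finitely many monotone branches, each onto $J$, and the return time is $O(1+|\log z|)$. On all of $J$ the return time is $O(\log\kappa)$. Moreover,

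$$|z\mathcal S'(z)|\ge c\qquad\text{on the branches in }(z_h,z_0). \tag{4.2}$$

To see this, apply (4.1) to every step but the last. The last step starts in a fixed compact subset of $(0,\infty)$, on which $R\to B$ in $C^1$.

Consider a branch of $\mathcal S^n$ whose first $n$ positions in $J$ avoid the target. By expansion, the $\vartheta$-lengths of its successive images under $|R|$ have a bounded sum. On an image $I$ outside $J$, the logarithm of the one-step derivative varies by at most a constant times the $\vartheta$-length of $I$. On an image $I\subset J$ it varies by $O(\int_I dz/z)=O(|\mathcal S(I)|)$, by (4.2). So all these branches have uniformly bounded distortion.

Each branch maps onto $J$, so at every return a fraction at least $c\varepsilon$ of the remaining Lebesgue measure enters the target. Consequently, if a measure on $J$ has density at most $\Lambda$, the part that has not visited the target before the $n$-th return has, at that return,

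$$\text{density at most }\ C\Lambda(1-c\varepsilon)^n. \tag{4.3}$$

Summing over $n$ gives two bounds. The expected number of iterations before the target is reached is $O(\Lambda/\varepsilon)$, and the point of arrival has density $O(\Lambda/\varepsilon)$.

**Upper bound.** Initially $z$ has density $2/(\pi(1+z^2))$. Its time of first entry into $J$ has bounded mean. By (4.1) and the geometric growth of the $z_j$, the point of entry has bounded density.

At an arrival in the target, write $z=\varepsilon v$. Discard the event that $v<\eta'$ or $|v-\sqrt{1-s}|<\eta'$; its probability is $O(\Lambda\eta')$. For the remaining $v$ and small $\varepsilon$, (4.1) is bounded away from zero and $|R(z)|\asymp1/\varepsilon$, with constants depending on $\eta'$. Thus only boundedly many branches of $\mathcal S$ are involved, and $|\mathcal S'|\ge c(\eta')/\varepsilon$ on them. At the next return the density is again bounded independently of $\varepsilon$.

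We can now repeat the argument, choosing a new $\eta'$ each time. By Markov's inequality, any fixed number of visits to the target occurs within $O(1/\varepsilon)$ iterations, with probability at least $1-\eta/2$.Every step multiplies the error component $e_\mu$ along the eigenvector of $\mu$ by $1-\gamma\mu\in(0,1)$. In the target this factor is at most $1-s/(1+C_2^2)$. Also, in the target,
$$\|e\|^2=(1+\mu z^2)e_\mu^2\le2e_\mu^2 .$$
Hence a number of visits depending only on $s$ and $\beta$ gives $\|e\|\le\beta\|e^0\|$.

**Lower bound.** By (4.3), the probability of reaching the target within $n$ iterations is $O(n\varepsilon)$. We have $\gamma\le1$ outside $J$, and $\gamma\le C/z^2$ on $J$. So the sum of $\gamma_k\mu$ over the first $n$ iterations, stopped before the first visit to the target, has expectation $O(n\varepsilon)$.

Finally, $|e^0_\mu|/\|e^0\|\to1$ in probability as $\kappa\to\infty$, and
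$$\|e^n\|\ge|e_\mu^0|\Big(1-\sum_{k<n}\gamma_k\mu\Big).$$
For $n=\lfloor\sqrt\kappa/C\rfloor$ and $C$ large, the right side exceeds $\beta\|e^0\|$ with probability at least $1-\eta/2$. Since $\|e^k\|$ is nonincreasing, this completes the proof. ∎

## 5. Concluding remarks

A fixed under-relaxation does accelerate extrapolated projections for linear equations in two unknowns. The reason is that the limiting map is expanding, which repeatedly brings the iterate to where the step is very long. A third eigenvalue can create a trapping region in which the steps stay bounded. Hence, for the algorithm of [8], and equally for under-relaxed steepest descent and Polyak's step on quadratics, no improvement in the order of $\kappa$ holds for all problems and almost all starting points. Small random variations of the relaxation do not remove this obstruction.

Our construction gives no explicit values of $K$ and $\delta$, and it requires a middle eigenvalue in a narrow interval. It does not show that typical matrices are slow. Whether a fixed under-relaxation accelerates for typical spectra, such as those of discretized elliptic operators, is not settled here.

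## References

[1] *J. Aaronson*: An Introduction to Infinite Ergodic Theory. American Mathematical Society, Providence, 1997.

[2] *H. Akaike*: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Statist. Math. *11* (1959), 1–16.

[3] *J. M. Altschuler, P. A. Parrilo*: Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790 (2024).

[4] *S. Batterson, J. Smillie*: Rayleigh quotient iteration for nonsymmetric matrices. Math. Comp. *55* (1990), 169–178.

[5] *Y. Censor, T. Elfving, N. Kopf, T. Bortfeld*: The multiple-sets split feasibility problem and its applications for inverse problems. Inverse Probl. *21* (2005), 2071–2084.

[6] *Y. Censor, A. Motova, A. Segal*: Perturbed projections and subgradient projections for the multiple-sets split feasibility problem. J. Math. Anal. Appl. *327* (2007), 1244–1256.

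[7] *P. L. Combettes*: Convex set theoretic image recovery by extrapolated iterations of parallel subgradient projections. IEEE Trans. Image Process. *6* (1997), 493–506.

[8] *Y. Dang, Y. Gao*: A new simultaneous subgradient projection algorithm for solving a multiple-sets split feasibility problem. Appl. Math. *59* (2014), 37–51.

[9] *K. van den Doel, U. Ascher*: The chaotic nature of faster gradient descent methods. J. Sci. Comput. *51* (2012), 560–581.

[10] *R. Gu*: Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions. arXiv:2609.25800 (2026).

[11] *R. Haycroft, L. Pronzato, H. P. Wynn, A. A. Zhigljavsky*: Optimal experimental design and quadratic optimization. Tatra Mt. Math. Publ. *39* (2008), 115–123.

[12] *Y. Jeong, Y. Hong*: Silver rate is sharp for gradient descent. arXiv:2611.30100 (2026).

[13] *Z. Kalousek*: Steepest descent method with random step lengths. Found. Comput. Math. *17* (2017), 359–422.

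[14] *J. Ma, Y. Chen*: A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418 (2026).

[15] *S. E. Newhouse*: Diffeomorphisms with infinitely many sinks. Topology *13* (1974), 9–18.

[16] *J. Palis, F. Takens*: Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations. Cambridge University Press, Cambridge, 1993.

[17] *G. Pierra*: Decomposition through formalization in a product space. Math. Program. *28* (1984), 96–115.

[18] *L. Pronzato, H. P. Wynn, A. A. Zhigljavsky*: Dynamical Search. Chapman & Hall/CRC, Boca Raton, 2000.

[19] *M. Raydan, B. F. Svaiter*: Relaxed steepest descent and Cauchy–Barzilai–Borwein method. Comput. Optim. Appl. *21* (2002), 155–167.

[20] *M. L. Stein*: Gradient methods in the solution of systems of linear equations. J. Res. Nat. Bur. Standards *48* (1952), 407–413.

[21] *S. Ushiki*: Sur les liaisons-cols des systèmes dynamiques analytiques. C. R. Acad. Sci. Paris Sér. A *291* (1980), 447–449.
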